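# Gauge Equivariant Mesh CNNs See the Embedding

Claude

*Autonomous unpublished manuscript*

## Shape from angles and transporters

### Abstract

A Gauge Equivariant Mesh CNN accesses the geometry of a mesh only through the polar angles of its edges and the parallel transporters along them. These quantities were introduced as intrinsic, although they are computed from vertex normals. We ask how much of the embedding they retain, and show that they generically retain all of it. For every closed triangulation containing one small regular patch, they determine a generic mesh up to a similarity of $\mathbb R^3$. For every closed triangulation with more than twelve vertices, they leave only finitely many shapes. As a consequence, an explicit network with two convolutions and constant input identifies the extrinsic shape under the patch condition. On triangulated spheres no intrinsic method can do this.

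## 1 Introduction

Networks on surfaces are commonly divided into intrinsic ones, which depend only on distances within the surface, and extrinsic ones, which also depend on how it sits in space. An intrinsic network is unaffected by isometric changes of pose, and for the same reason it cannot detect them.

The Gauge Equivariant Mesh CNN (GEM-CNN) of de Haan et al. (2021) is presented as intrinsic. Its convolution uses no positions, lengths or dihedral angles. It uses only an angle $\theta_{pq}$ and a transporter $g_{q\to p}$ for each directed edge. On a smooth surface the corresponding objects, geodesic polar angles and the Levi-Civita connection, are indeed intrinsic. On a mesh, however, they are computed by projecting edges along vertex normals and by rotating one normal onto another. It is therefore natural to ask which meshes a GEM-CNN actually treats as equal.

One might expect a slightly perturbed version of isometry. We show that the generic answer is *similarity*. Under a local condition on the triangulation, which almost all triangulated spheres satisfy, a mesh with the same angles and transporters as a generic mesh is a scaled, moved and possibly mirrored copy of it. No genericity is assumed of the second mesh. Thus the GEM-CNN geometry is generically a complete extrinsic invariant. In contrast, the edge lengths of a generic triangulated sphere with at least five vertices never determine its shape.

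Sec. 2 defines the geometric quantities, Sec. 3 states the rigidity theorems, and Sec. 4 constructs the network. The rigidity theorems are proven in Appendices A–D.

## 2 The Geometry Available to a Convolution

Let $T$ be a connected, closed, oriented simplicial surface with vertex set $\mathcal V$. We write $\mathcal N_p$ for the neighbours of $p$ and $\mathcal N[p]=\mathcal N_p\cup\{p\}$. The *star* of $p$ is the set of faces containing it, and the *link* is the cycle bounding the star.

A *mesh* is a placement $x\in(\mathbb R^3)^{\mathcal V}$, with edge vectors $e_{pq}=x_q-x_p$. Self-intersections are allowed. The area weighted normal is $n_p=N_p/|N_p|$, where

$$N_p=\sum_{(p,q,r)}e_{pq}\times e_{pr}=\sum_{(p,q,r)}x_q\times x_r \tag{1}$$

and the sums run over the oriented faces at $p$. A mesh is *admissible* if $N_p\times e_{pq}\ne0$ and $n_p\neq-n_q$ for all directed edges. These are the meshes on which the following construction is defined.

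A gauge assigns to each vertex a right-handed orthonormal *frame* with third axis $n_p$. The angle $\theta_{pq}$ is the polar angle of the projection of $e_{pq}$ to $n_p^\perp$. To obtain the transporter $g_{q\to p}$, rotate the frame at $q$ about $n_q\times n_p$ until the normals agree, and take the polar angle of its first axis at $p$. The GEM-CNN convolution of a feature of type $\rho$ is

$$(K\star f)_p=K_{\rm self}f_p+\sum_{q\in\mathcal N_p}K_{\rm neigh}(\theta_{pq})\,\rho(g_{q\to p})f_q .$$

We fix the gauge by choosing at each vertex a reference neighbour with angle zero, and define

$$\Phi(x)=\big(e^{i\theta_{pq}},\,e^{ig_{q\to p}}\big)_{p\in\mathcal V,\;q\in\mathcal N_p}.$$

This map is analytic and semialgebraic on the admissible meshes. The equation $\Phi(x)=\Phi(y)$ says that the angles and transporters agree up to gauge, so it does not depend on the reference neighbours. When it holds, every GEM-CNN computes the same function on $x$ and $y$.

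A *similarity* is a map $v\mapsto\mu Rv+v_0$ with $R\in\mathrm{SO}(3)$ and $\mu\neq0$. It maps normals by $R$ and tangent axes by $\operatorname{sign}(\mu)R$, so it preserves $\Phi$. This includes reflections, for which $\mu<0$.

A property holds for *generic* $x$ if it holds outside a semialgebraic set of dimension less than $3|\mathcal V|$. In particular, it then holds on an open set of full measure.

## 3 Rigidity & Uniqueness

### 3.1 Finite ambiguity

**Theorem 3.1.** *Suppose $T$ has a vertex of degree at least six. For generic $x$, the differential of $\Phi$ has rank $3|\mathcal V|-7$, and the admissible meshes $y$ with $\Phi(y)=\Phi(x)$ form finitely many similarity classes.*

By Euler's formula the hypothesis holds whenever $|\mathcal V|>12$.

The mechanism is local. A generic star of degree $d$ has a $(d-3)$-dimensional family of isometric bendings. We show that for $d\geq6$ none of them preserves the angles and transporters on the star, even to first order. Rigidity then passes from face to face.

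### 3.2 Uniqueness

Finite ambiguity does not imply uniqueness, as the example of edge lengths shows. To exclude a second solution, we use places where one normal can be moved while much of its surroundings stays fixed.

An edge $zp$ is *exposed* if, for one of its two orderings, there are $t\in\mathcal N_p$ and $o\in\mathcal N_z$ with

$$\mathcal N[t]\cap\mathcal N[z]=\{p\},\qquad \mathcal N[t]\cap\mathcal N[o]=\emptyset,\qquad \deg o\ge6. \tag{2}$$

A *seed* is a face such that every face meeting it has an exposed edge.

**Theorem 3.2.** *Suppose $T$ has a seed. For generic $x$ and every admissible $y$, we have $\Phi(y)=\Phi(x)$ if and only if $y$ is the image of $x$ under a similarity.*

Nothing is assumed about the genus, or about $T$ away from the seed.

For example, suppose $T$ contains the hexagon of radius three of the regular triangular lattice, which has 37 vertices. Then every face at its centre is a seed. Indeed, for $z$ in that face and $p\in\mathcal N_z$, take $t=2p-z$ and $o=2z-p$ in lattice coordinates. All of $\mathcal N[z]$ is interior to the hexagon, and so is either $t$ or all of $\mathcal N[o]$. Hence Eq. 2 can be checked in the lattice, where it holds.

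Every triangulation contains such a hexagon after three midpoint subdivisions. A uniformly random triangulated sphere contains one with probability tending to one, because it contains any fixed 3-connected plane triangulation with probability tending to one (Richmond & Wormald, 1988).

The proof has three steps.

1. A second solution $y$ extends to an analytic family $y(x)$ (Appendix B).
2. At an exposed edge we move $x_t$, which matches an open set of normals $n_p$ of $x$ with normals of $y$. The transporters force this matching to be a quadratic rational map in stereographic coordinates, and the angles then force it to be a rotation. So $x$ and $y$ are similar around the seed (Appendix C).
3. On the boundary of the region where they agree, the quadratic form of Eq. 1 lets us move one normal while holding two others. This enlarges the region, whatever the triangulation looks like there (Appendix D).

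## 4 Reading the Shape with a Network

We identify features of type $\rho_1$, the tangent vectors, with complex numbers. Let $\Delta$ be the maximal degree of $T$. Starting from the constant scalar input $1$, compute for $0\le j<\Delta$

$$A_p=\sum_{q\in\mathcal N_p}e^{i\theta_{pq}},\qquad s_p=|A_p|^2,$$

$$B^j_p=\sum_{q\in\mathcal N_p}e^{i\theta_{pq}}s_q^{\,j},\qquad C^j_p=\sum_{q\in\mathcal N_p}e^{ig_{q\to p}}s_q^{\,j}A_q ,$$

and output the invariants $F_p(x)=(B_p^j\bar A_p,\;C_p^j\bar A_p)_j$.

This is a GEM-CNN with two convolutions. Its kernels are the basis kernel $(\cos\theta,\sin\theta)^\top$ from $\rho_0$ to $\rho_1$ and the identity from $\rho_1$ to $\rho_1$. Its vertex-wise non-linearities are polynomial and exactly equivariant. It depends on $T$ only through $\Delta$.

**Theorem 4.1.** *Suppose $T$ has a seed and $x$ is generic. An admissible mesh $y$ satisfies $F_p(y)=F_p(x)$ for all $p$ if and only if it is similar to $x$.*

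*Proof.* Similar meshes have equal outputs. Conversely, equal outputs give equal values $s_p=B_p^0\bar A_p$. These are non-zero and pairwise distinct by Lemma A.2. On both meshes, choose the gauge with $A_p=\sqrt{s_p}$. The outputs then determine $B_p^j$ and $C_p^j$. Their definitions are Vandermonde systems with distinct nodes $s_q$, and so determine all $e^{i\theta_{pq}}$ and $e^{ig_{q\to p}}$. Hence $\Phi(y)=\Phi(x)$, and Theorem 3.2 applies. ∎

**Corollary 4.2.** *Let $T$ be a sphere with a seed. For almost every $x$, there is an admissible $y$ with the same edge lengths and $F(y)\neq F(x)$.*

*Proof.* By Hendrickson (1992), if a framework in $\mathbb R^3$ with at least five vertices and algebraically independent coordinates is determined by its edge lengths, then it stays rigid after any edge is deleted. This is impossible with $3|\mathcal V|-6$ edges. So almost every $x$ has a non-congruent, and hence non-similar, partner $y$ with the same lengths.

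The edge length map generically has rank $3|\mathcal V|-6$ (Gluck, 1975). The inadmissible meshes form a lower-dimensional set invariant under rigid motions, so their lengths fill a set of dimension less than $3|\mathcal V|-6$. Thus $y$ is admissible for almost every $x$, and Theorem 4.1 applies. ∎

## 5 Related Work

Gauge equivariant convolutions were introduced by Cohen et al. (2019). We study the discretisation of de Haan et al. (2021), whose angles and transporters are also used by Basu et al. (2022) and Park et al. (2023). Corollary 4.2 contradicts the statement of de Haan et al. that their convolution is intrinsic. It does not affect gauge equivariance or invariance under rigid motions. Their experiment on isometric embeddings concerns bent flat grids, which are not generic closed meshes.

Weiler et al. (2021) review both normal-based and intrinsic definitions of vertex tangent spaces. Intrinsic constructions, such as rescaling the corner angles at a vertex (Knöppel et al., 2013), are functions of the edge lengths and cannot separate the pairs of Corollary 4.2. Liu et al. (2026) treat the rotation between normals as an extrinsic transport, pulled back from the sphere. We use this classical viewpoint as well. To our knowledge, the inverse problem for $\Phi$ has not been studied.

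The closest results on expressivity are due to Sverdlov & Dym (2025), building on Joshi et al. (2023). They show that maximally expressive message passing generically identifies every connected geometric graph if it receives the full edge vectors. If it receives only edge lengths, it does so exactly on generically globally rigid graphs. Among closed triangulated surfaces, these are the tetrahedron and the 4-connected non-spherical ones (Cruickshank et al., 2024). Theorem 4.1 uses neither edge vectors nor lengths, and it covers spheres. Unlike the results of Sverdlov & Dym, it compares vertex-wise outputs on a fixed triangulation, as in shape correspondence tasks.

Other reconstruction theorems start from lengths and dihedral angles (Wang et al., 2012), from bearings (Zhao & Zelazo, 2016), or from spatial angles between edges (Chen & Cao, 2023). Our angles are measured after projection along an axis which is itself unknown. Deforming a second solution along with the first is a standard idea of generic global rigidity (Connelly, 2005; Gortler et al., 2010). The quadratic map in Appendix C is Newton's organic construction.

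## 6 Conclusions

On a triangulation with a seed, the angles and transporters of a GEM-CNN generically determine the mesh up to similarity, and two convolutions suffice to read them. A model meant to be exactly invariant under bending needs a different discretisation. A model meant to depend on the extrinsic shape, up to similarity, in principle needs no coordinate inputs.

Our results are exact and generic. We prove no stability bounds, and we expect the conditioning to worsen as a smooth surface is meshed more finely. For triangulations without a seed, we prove only the finite ambiguity of Theorem 3.1.

## A Generic Meshes

Under $x\mapsto Lx$ with $L\in\mathrm{GL}(3)$, edges and normals transform as

$$e_{pq}\mapsto Le_{pq},\qquad N_v\mapsto\det(L)\,L^{-\top}N_v. \tag{3}$$

**Lemma A.1.** *For every vertex $v$ and edge $pq$, the sets $\{N_v=0\}$ and $\{N_v\times e_{pq}=0\}$ have codimension at least two. A polynomial in the positions and some of the unit normals is generically non-zero if it is non-zero at one mesh where those normals are defined.*

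*Proof.* The $i$-th component of $N_v$ is a non-zero polynomial that involves no $i$-th coordinate of any vertex. The three components thus have no common factor, so $\{N_v=0\}$ has codimension at least two.

If $N_v$ and $e_{pq}$ are non-zero, their images under Eq. 3 are parallel exactly when $L^\top Le_{pq}\parallel N_v$. This has codimension two in $L$. Since $(L,x)\mapsto Lx$ is a submersion, the second set also has codimension at least two.

Finally, a polynomial as in the statement is analytic and semialgebraic on the set where its normals are defined, and we have just shown that this set is connected. ∎

The test mesh in this lemma need not be admissible. We will often put most of its vertices at the origin.

**Lemma A.2.** *Generically, the numbers $s_p$ of Sec. 4 are non-zero and pairwise distinct.*

*Proof.* They are analytic and semialgebraic on the connected set where all $N_v\times e_{vu}\neq0$. So it suffices to exclude $s_p\equiv0$ and $s_p\equiv s_q$.

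Send $x_p$ to infinity along a generic line with direction $k$. By Eq. 1, $N_p$ stays fixed. All edges at $p$ become parallel, so $s_p\to(\deg p)^2$.

For $q\ne p$, the normal $n_q$ converges to the direction of a vector $N$. This is $N_q$ if $q\notin\mathcal N_p$. Otherwise it is $k\times d$, where $d$ joins the two vertices opposite the edge $pq$. Take two edges $e,e'$ at $q$ which avoid $p$. If $L$ is applied to $x$ and $k$, both $N$ and $e\times e'$ transform like normals, so generically they are not orthogonal. The projections of $e$ and $e'$ then have different limiting directions, and $\limsup s_q<(\deg q)^2$.

Thus $s_p\equiv s_q$ would imply $\deg p<\deg q$ and, by symmetry, $\deg q<\deg p$. ∎

## B Flexes of Faces and Stars

### B.1 Linearised constraints

Let the vertices have velocities $\dot x_p$ and the frames have angular velocities $\omega_p$. Relative to the frame at $p$, an edge has velocity $\dot e_{pq}-\omega_p\times e_{pq}$. Hence $\theta_{pq}$ is stationary exactly when

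$$(\dot e_{pq}-\omega_p\times e_{pq})\cdot(n_p\times e_{pq})=0. \tag{4}$$

By rotation invariance, $\dot g_{q\to p}$ is linear in $\omega_q-\omega_p$. Rotating the frame at $q$ about $n_q$ or about $n_p$ changes $g_{q\to p}$ at unit rate, while rotating it about $n_p\times n_q$ has no effect. Therefore

$$\dot g_{q\to p}=\frac{(\omega_q-\omega_p)\cdot(n_p+n_q)}{1+n_p\cdot n_q}. \tag{5}$$

A *flex* of a set of faces is an assignment of pairs $(\dot x_p,\omega_p)$ to its vertices for which Eq. 4 holds and Eq. 5 vanishes on all its directed edges. We do not require the $\omega_p$ to be compatible with Eq. 1. The infinitesimal similarities form a seven-dimensional space of *trivial* flexes.

**Lemma B.1.** *Generically, every face, with its vertices $p,q,r$ in any order, is non-degenerate and has the following properties.*

1. *The triples $(n_p,n_q,n_r)$ and $(n_p,n_r,e_{pr})$ are linearly independent.*
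2. *The oriented angle between the projections of $e_{pr}$ and $e_{qr}$ to $n^\perp$ takes different values modulo $\pi$ at $n=n_p$ and $n=n_q$.*
3. *A flex of the face that vanishes at $p$ and $q$ vanishes at $r$.*

*Proof.* By Lemma A.1 one example suffices. Take $x_p=(4,-3,0)$, $x_q=(0,1,0)$ and $x_r=(0,0,1)$, with all other vertices at the origin. Up to a common sign, which does not affect the claims,

$$n_p=(1,0,0),\qquad n_q=\tfrac15(3,4,0),\qquad n_r=(0,0,1).$$

The edges are $e_{pr}=(-4,3,1)$ and $e_{qr}=(0,-1,1)$, so (1) holds.

The cotangent of the angle between the projections of $e$ and $e'$ is

$$\frac{e\cdot e'-(n\cdot e)(n\cdot e')}{\det(n,e,e')}.$$

Here it equals $-1/2$ at $n_p$ and $-5/14$ at $n_q$, giving (2).

For (3), Eq. 4 at $p$ and $q$ gives $\dot x_r=\lambda(3,3,1)$, and Eq. 5 gives $\omega_r=\mu(2,1,-2)$. The two instances of Eq. 4 at $r$ read $-21\lambda+45\mu=0$ and $3\lambda+\mu=0$. Hence $\lambda=\mu=0$. ∎

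### B.2 Rigidity of a star

**Lemma B.2.** *Generically, every flex of a star of degree $d\ge6$ is trivial.*

*Proof.* The claim is that some minor is non-zero, so again one example suffices. We move the centre $z$ far away, which makes the rest of $T$ irrelevant in the limit.

*The example.* Let $k=(0,0,1)$, and index the oriented link by $i\in\mathbb Z/d$. Choose a convex counterclockwise polygon $(P_i)$ around the origin in $k^\perp$. Set

$$\tau_i=\frac{P_{i+1}-P_{i-1}}{|P_{i+1}-P_{i-1}|},\qquad \nu_i=\tau_i\times k .$$

By a small perturbation we arrange that:

- **(a)** consecutive $\tau_i$ are not parallel, and no three edge midpoints are collinear;
- **(b)** for $i=1,3$, the vector $P_{i+1}-P_i$ is not parallel to $\nu_i$, $\nu_{i+1}$ or $\tau_i+\tau_{i+1}$;
- **(c)** $(v_1-v_3)\cdot(\nu_2+\nu_3)\neq0$, where $v_i\in k^\perp$ solves $v_i\cdot\nu_j=P_j\cdot\tau_j$ for $j=i,i+1$.

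To obtain (c), move $P_0$. As $d\ge6$, this rotates $\tau_1$ and fixes $\tau_2,\tau_3,\tau_4$ and $v_3$. The point $k\times v_1$ is the intersection of the lines through $P_1$ and $P_2$ perpendicular to $\tau_1$ and $\tau_2$, respectively. By (b), it moves. Since $v_1\cdot\nu_2$ is fixed, $v_1\cdot\nu_3$ changes.

By (a), the $d-2\ge4$ midpoints of the edges other than $12$ and $34$ have an affine dependence with all coefficients non-zero. Use these coefficients as increments $h_{i+1}-h_i$ of heights $h_i$, with $h_1=h_2$ and $h_3=h_4$.

Put $x_i=P_i+h_ik$ and $x_z=k/\varepsilon$, with all other vertices at the origin. The horizontal part of $N_z$ is

$$\sum_i(h_{i+1}-h_i)(P_i+P_{i+1})\times k=0,$$

so $n_z=k$. Moreover $N_i=\varepsilon^{-1}(P_{i+1}-P_{i-1})\times k+O(1)$, so $n_i\to\nu_i$ as $\varepsilon\downarrow0$.

*The limiting system.* After subtracting a trivial flex, we may assume $\omega_z=0$ and $\dot x_z=-\sigma\varepsilon^{-2}k$ for some $\sigma$. A two-dimensional space of trivial flexes remains. Since Eq. 4 is unchanged when a multiple of $e$ is added to $\dot e$, the equations on the edge $zi$ become

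$$\dot P_i=\lambda_iP_i\ \text{ for some }\lambda_i,\qquad \omega_i\cdot(n_i+k)=0,$$

$$\big(\sigma x_i+\varepsilon\dot x_i+\omega_i\times(k-\varepsilon x_i)\big)\cdot\big(n_i\times(k-\varepsilon x_i)\big)=0 .$$

Together with the equations on the link, they form a linear system in $(\sigma,\dot x_i,\omega_i)$ whose coefficients are continuous at $\varepsilon=0$. By semicontinuity of rank, it suffices to show that its kernel at $\varepsilon=0$ has dimension at most two. There the last equation reads $\omega_i\cdot\nu_i=\sigma P_i\cdot\tau_i$.

*Angular velocities.* Let $e$ be the horizontal edge from $i$ to $i+1$, where $i=1$ or $3$. By (b), Eq. 4 gives

$$(\dot e-\omega_j\times e)\cdot k=0\qquad(j=i,i+1). \tag{6}$$

So $\omega_i-\omega_{i+1}$ is orthogonal to $e\times k$. By Eq. 5 it is also orthogonal to $\nu_i+\nu_{i+1}$. These two vectors span $k^\perp$ by (b). Hence $\omega_i$ and $\omega_{i+1}$ have the same horizontal part, which must be $\sigma v_i$.

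Eq. 5 on the edge $23$ and (c) now give $\sigma=0$. The equations on the edges $zi$ then give $\omega_i=c_i\tau_i$, and $c_1=0$. On the link, Eq. 5 reads $(c_i+c_{i+1})\,\tau_i\cdot\nu_{i+1}=0$. So all $\omega_i$ vanish.

*Velocities.* On a non-horizontal link edge $e$, the vectors $\nu_i,\nu_{i+1},e$ are independent, so Eq. 4 gives $\dot e\parallel e$. Comparing horizontal parts yields $\lambda_i=\lambda_{i+1}$ and $\dot e=\lambda_ie$. Thus $\lambda_2=\lambda_3$, and all other $\lambda_i$ equal $\lambda_1$.

The vertical components of the $\dot e$ sum to zero around the link. By Eq. 6 this says $(\lambda_2-\lambda_1)(h_3-h_2)=0$. Hence all $\lambda_i$ agree, and $\dot x_i=\lambda_1x_i+\eta k$ for a constant $\eta$. The kernel has dimension at most two. ∎

### B.3 Proof of Theorem 3.1

We record one more generic property for later use. For an exposed edge as in Eq. 2, let $r_1,r_3$ be the two opposite vertices and put $r_2=z$.

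**Lemma B.3.** *Generically, $n_{r_1}\neq n_{r_3}$, the three edges $e_{pr_i}$ are pairwise non-parallel, the three vectors $n_{r_i}\times e_{pr_i}$ are independent, and the map $x_t\mapsto n_p$ is a submersion.*

*Proof.* By Eq. 2, we have $o\notin\{p,r_1,r_3\}$ and $t\notin\{r_1,r_2,r_3\}$. So $z$ and $p$ have degree at least four, and the only faces on $\{p,z,r_1,r_3\}$ are the two at $zp$. Take

$$x_p=(1,0,0),\quad x_z=(0,1,0),\quad x_{r_1}=(0,0,1),\quad x_{r_3}=(1,1,0),$$

with all other vertices at the origin. Then $N_{r_1}=-N_{r_3}=\pm(0,0,1)$ and $N_z=\pm(0,1,1)$. The three cross products are non-zero multiples of $(0,1,0)$, $(1,1,-1)$ and $(1,0,0)$. This example gives the first three claims.

Let $a,t,b$ be consecutive in the link of $p$. Moving $x_t$ gives $\dot N_p=\dot x_t\times(x_b-x_a)$, so the last claim says $N_p\cdot(x_b-x_a)\ne0$. By Eq. 2, $a,b\notin\mathcal N[z]$. Put $z,r_1,b$ at the three standard basis vectors and all other vertices at the origin. The product is then $\pm1$. ∎

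Call an admissible mesh *regular* if no normal is parallel to any edge and the conclusions of Lemmas B.1–B.3 hold. Regularity is open, generic and invariant under similarities.

*Proof of Theorem 3.1.* Put $D=3|\mathcal V|-7$. At a regular mesh, an element of $\ker d\Phi$ induces a flex of $T$. By Lemma B.2, we can subtract a trivial flex so that it vanishes on a star. By Lemma B.1(3), it then vanishes on one face after another. So $d\Phi$ has rank $D$.

The irregular admissible meshes form a set of dimension less than $3|\mathcal V|$ consisting of seven-dimensional orbits. Their image thus has dimension less than $D$. Let $W$ be the whole image of $\Phi$. By semialgebraic stratification, there is a closed semialgebraic set $W_0$ of dimension less than $D$ which contains the image of the irregular meshes, and for which $W\setminus W_0$ is an analytic $D$-manifold. By the rank computation, $\Phi^{-1}(W_0)$ has no interior. So $\Phi(x)\notin W_0$ for generic $x$.

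For such $x$, every $y$ in its fibre is regular, and $\Phi$ is a submersion to $W\setminus W_0$ at $y$. The fibre is a seven-dimensional semialgebraic manifold, so it has finitely many components. The similarity orbits are open in it, and hence are finite in number. ∎

## C Uniqueness at an Exposed Edge

From now on, $T$ has a seed. Take $x^0$ with $\Phi(x^0)\notin W_0$ and any $y^0$ in its fibre. Composing $\Phi$ with a local section through $y^0$ gives an analytic map $x\mapsto y(x)$ on a neighbourhood $U$ of $x^0$, with

$$y(x^0)=y^0,\qquad\Phi(y(x))=\Phi(x),$$

such that $x$ and $y(x)$ are regular. Primes on geometric quantities refer to $y$. We are free to compose $y(x)$ with a similarity depending analytically on $x$, and to change the reference neighbours in both meshes at once.

We use three elementary facts.

**Edges.** If the frames of $x$ and $y$ agree at both ends of an edge, then $e'_{pq}\parallel e_{pq}$. Indeed, both vectors lie in the plane spanned by $n_p$ and the direction $\theta_{pq}$, and in the corresponding plane for $q$. These planes differ by Lemma B.1(1).

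**Projections.** The stereographic chart centred at a unit vector $m_0$ is

$$\zeta=\kappa(n)=\frac{n-(n\cdot m_0)m_0}{1+n\cdot m_0}\ \in\ m_0^\perp\cong\mathbb C .$$

It preserves oriented angles. For a unit vector $u=\upsilon+hm_0$ with $\upsilon\in m_0^\perp$, the tangent field $u-(u\cdot n)n$ reads

$$f(\zeta)=\tfrac12(\upsilon-2h\zeta-\bar\upsilon\zeta^2).$$

If $u\neq\pm m_0$, this is a quadratic with simple zeros at $\kappa(\pm u)$.

**Transport.** The rotation about $m\times n$ taking $m$ to $n$ is spherical parallel transport along the great circle. A fixed vector transported from $m_0$ has constant argument in the chart, since great circles through $m_0$ become straight lines.

A fixed vector transported from $m\ne m_0$ has argument $2\arg(\zeta-c)+\text{const}$, where $c=\kappa(-m)$. Indeed, the chart centred at $m$ is a Möbius function of $\zeta$ with pole $c$, so its derivative is a constant times $(\zeta-c)^{-2}$.

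**Lemma C.1.** *For every $x\in U$ and every exposed edge, some similarity takes the positions and frames of $y(x)$ to those of $x$ on both faces at that edge.*

*Proof.* Use the notation of Eq. 2 and Lemma B.3, and move $x_t$ alone.

*Step 1: the surroundings in $y$ stay fixed.* The set $S=(\mathcal N[z]\cup\mathcal N[o])\setminus\{p\}$ is disjoint from $\mathcal N[t]$. Choose the reference neighbours of its vertices within $S$. The positions and frames of $x$ on $S$ are then constant, so $y$ moves by flexes on the faces within $S$.

By Lemma B.2, we can normalise $y$ by a similarity so that it is constant on the star of $o$. This star contains the two faces at $zo$. Applying Lemma B.1(3) around $z$ in both directions shows that the positions and frames of $y$ are constant on $S$.

The three angles $\theta_{r_ip}$ are also constant, so $y_p$ stays on three fixed planes. These meet in one point by Lemma B.3. Hence $y_p$ is constant.

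Thus the unit vectors $u_i=e_{pr_i}/|e_{pr_i}|$ and $m_i=n_{r_i}$ are constant, as are $u_i'$ and $m_i'$. By Lemma B.3, we may restrict $x_t$ to a surface on which $n_p$ is a local coordinate. Then $n'_p$ is an analytic function of $n_p$.

*Step 2: this function is a Möbius map.* Let $\zeta$ and $\zeta'$ be the coordinates of $n_p$ and $n_p'$ in the charts centred at $m_2$ and $m_2'$. Let $f_i,f_i'$ be the quadratics of $u_i,u_i'$. For $i=1,3$, let $c_i,c_i'$ be the coordinates of $-m_i,-m_i'$. By regularity these are finite, with $c_1\neq c_3$ and $c_1'\ne c_3'$.

Both meshes have the same values of $g_{r_i\to p}-g_{r_2\to p}$ and of $\theta_{pr_i}-\theta_{pr_2}$. So there are constants $\varphi_i$ such that, for $i=1,3$,

$$\arg(\zeta'-c_i')=\arg(\zeta-c_i)+\varphi_i\pmod\pi, \tag{7}$$

$$\arg\,(f_i'/f_2')(\zeta')=\arg\,(f_i/f_2)(\zeta)\pmod{2\pi}. \tag{8}$$

Eq. 7 presents $\zeta'$ as the intersection of a line through $c_1'$ and a line through $c_3'$. Hence $\zeta'$ is a real rational function of $\zeta$, defined wherever these lines are transversal. Modulo $\pi$, Eq. 8 is the rational identity

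$$\operatorname{Im}\big[(f_i\bar f_2)(\zeta)\,(\bar f_i'f_2')(\zeta')\big]=0,$$

so it holds on the whole domain of this rational function.

Let $\ell$ be the line through $c_1$ which Eq. 7 matches with the line $c_1'c_3'$. Suppose that $c_3\notin\ell$. Then $\zeta'=c_3'$ for all but finitely many $\zeta\in\ell$. By regularity, $f_1'$ and $f_2'$ do not vanish at $c_3'$. So $\arg(f_1/f_2)$ is constant modulo $\pi$ along $\ell$. Letting $\zeta$ tend to $c_1$ and to $\infty$, the angle between the projections of $u_1$ and $u_2$ is the same modulo $\pi$ at $-m_1$ and at $-m_2$. This contradicts Lemma B.1(2) for the face $r_1r_2p$.

Hence $\ell$ is the line $c_1c_3$. The same argument applies with the indices $1$ and $3$ exchanged. So $\varphi_1$ and $\varphi_3$ both equal, modulo $\pi$, the angle from the line $c_1c_3$ to the line $c_1'c_3'$. The complex affine map taking each $c_i$ to $c_i'$ therefore solves Eq. 7, and must be our function. On the sphere it is a Möbius map $\psi$ with $\psi(n_p)=n_p'$ and $\psi(-m_i)=-m_i'$ for $i=1,2,3$.

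*Step 3: the Möbius map is a rotation.* By Eq. 8, the quotient of $(f_i'/f_2')(\zeta')$ and $(f_i/f_2)(\zeta)$ is holomorphic and real on an open set, hence constant. Comparing zeros and poles gives $\psi\{\pm u_i\}=\{\pm u_i'\}$ for all three $i$.

The commutator of $\psi$ with the antipodal map is thus a Möbius map with six fixed points, so it is the identity. A Möbius map commuting with the antipodal map is a rotation $R$. We obtain $n_p'=Rn_p$, $m_i'=Rm_i$ and $u_i'=\pm Ru_i$. The three signs agree, because Eq. 8 holds modulo $2\pi$.

After applying $\pm R^{-1}$ to $y$, the four normals and the three directions $u_i$ agree. The four frames then agree too, since a frame is determined by its normal and the polar angle of one edge. By the fact on edges, corresponding sides of the two faces are parallel. A translation and a positive scaling complete the similarity. ∎

## D Propagating Uniqueness

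### D.1 Moving one normal while holding two

**Lemma D.1.** *Let $ptt'$ be a face with $\deg p\geq5$. Let $q,w\notin\{t,t'\}$ be vertices, neither of which forms a face with $tt'$. For a dense set of meshes, there is a velocity supported on $\{t,t'\}$ with $\dot n_q=\dot n_w=0$ and $\dot n_p\neq0$.*

*Proof.* Let $a,t,t',b$ be consecutive in the oriented link of $p$, exchanging $t$ and $t'$ if necessary. Put $\xi=x_t-x_b$ and $\xi'=x_{t'}-x_a$. Eq. 1 gives

$$N_p=M+\xi\times\xi',$$

where $M$ is the sum in Eq. 1 for the link polygon with $t,t'$ deleted. This polygon has at least three vertices, so $M$ is generically non-zero.

For $v\in\{q,w\}$, the edge $tt'$ is not in the link of $v$, so $N_v$ is affine in $(x_t,x_{t'})$. Velocities $(\delta,\delta')$ at $t,t'$ give

$$\dot N_v=\delta\times d_v+\delta'\times d_v',$$

with $d_v,d_v'$ independent of $x_t,x_{t'}$. The space $\mathcal K\subset\mathbb R^6$ of velocities with $\dot n_q=\dot n_w=0$ has dimension at least two.

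Suppose that, on some open set of meshes, $\dot n_p=0$ on all of $\mathcal K$. Shrink this set so that $\xi,\xi'$ are independent and both $N_p\cdot\xi=M\cdot\xi$ and $N_p\cdot\xi'=M\cdot\xi'$ are non-zero.

Move along the straight line in a direction $(\delta,\delta')\in\mathcal K$. Since $N_q$ and $N_w$ are affine, $n_q$ and $n_w$ are locally constant along it. By our supposition, so is $n_p$. Both derivatives of $N_p$ along the line are therefore multiples of $N_p$:

$$\delta\times\xi'+\xi\times\delta'\in\mathbb RN_p,\qquad\delta\times\delta'\in\mathbb RN_p. \tag{9}$$

If $\delta\times\delta'\ne0$, then $\delta,\delta'$ span $N_p^\perp$. The inner product of the first expression with $\delta$ then gives $\xi\in N_p^\perp$, which is false. So $\mathcal K$ is a linear space of $3\times2$ matrices of rank at most one. Such a space has a common column space or a common row space.

In the first case, $\mathcal K$ contains $(u,0)$ and $(0,u)$ for some $u\neq0$. By Eq. 9, $u\times\xi$ is a multiple of $N_p$ orthogonal to $\xi$, so it vanishes. Likewise $u\times\xi'=0$. This contradicts the independence of $\xi$ and $\xi'$.

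Hence $\mathcal K=\{(\alpha u,\beta u):u\in P\}$, with $(\alpha,\beta)\ne0$ and $\dim P\ge2$. By Eq. 9,

$$P\times(\alpha\xi'-\beta\xi)\subset\mathbb RN_p.$$

This forces $P=N_p^\perp$ and $\alpha\xi'-\beta\xi\in P$. In particular, $\dim\mathcal K=2$ and $(\alpha:\beta)=(M\cdot\xi:M\cdot\xi')$.

For $v\in\{q,w\}$ we also have $P\times(\alpha d_v+\beta d_v')\subset\mathbb RN_v$, which forces $\alpha d_v+\beta d_v'\in P$. That is,

$$(M\cdot\xi)\,\big((M+\xi\times\xi')\cdot d_v\big)+(M\cdot\xi')\,\big((M+\xi\times\xi')\cdot d'_v\big)=0 .$$

This holds on an open set, so it is a polynomial identity in $(\xi,\xi')$. Its terms of bidegree $(2,1)$ and $(1,2)$ give $d_v=d_v'=0$ for both $v$. But then $\dim\mathcal K=6$, a contradiction. ∎

### D.2 Proof of Theorem 3.2

Similar meshes have equal $\Phi$ by Sec. 2. It remains to show that $y^0$ is similar to $x^0$.

Lemma C.1 gives a similarity for every face meeting the seed. These faces are connected through edges. A similarity is determined by its action on the two endpoints of an edge and their normals, which are independent. Hence all these similarities coincide, and they depend analytically on $x$. We normalise $y$ by this similarity.

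Let $G$ be the set of vertices at which $x$ and $y(x)$ have the same position and frame for all $x\in U$. Let $O=\{v:\mathcal N[v]\subset G\}$. The seed lies in $O$. Suppose that $G\neq\mathcal V$.

*Choosing a boundary vertex.* Some faces lie in $O$ and some do not. So a face within $O$ is adjacent to a face $ptt'$ with $t,t'\in O$ and $p\in G\setminus O$.

Follow the link of $p$ from $t,t'$ to the first vertex $r\notin G$, and let $q$ be the vertex before $r$. The vertex before $q$ is a neighbour of $q$ in $G\setminus\{p\}$. The link of $q$ therefore contains a path

$$p,\ r=r_1,\ \dots,\ r_l,\ w\qquad\text{with } r_i\notin G\text{ and }w\in G\setminus\{p\}.$$

The vertices $q$ and $w$ lie outside $O\cup\{p\}$, so they differ from $t,t'$ and form no face with $tt'$. No $r_i$ is equal or adjacent to $t$ or $t'$. In particular, $\deg p\ge5$. By Lemma D.1, for a dense set of $x\in U$ there is a velocity supported on $\{t,t'\}$ with $\dot n_q=\dot n_w=0$ and $\dot n_p\ne0$.

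*The vertex $r$ is stationary in both meshes.* The positions and normals of $x$ are stationary on $S=\{q,w,r_1,\dots,r_l\}$. With reference neighbours chosen within $S$, so are its frames. Thus $y$ moves by a flex on the faces $qwr_l,\ qr_lr_{l-1},\dots,qr_2r_1$. This flex vanishes at $q,w\in G$. By Lemma B.1(3) it vanishes at $r_l,\dots,r_1$ in turn. In particular, $\omega_r=\omega_r'=0$.

*The normals at $r$ agree.* Use the chart $\kappa$ centred at $n_p$, for which

$$\frac{n_p+m}{1+n_p\cdot m}=n_p+\kappa(m).$$

Both meshes have the same $\omega_p$ and the same $\dot g_{r\to p}$. Eq. 5 gives $\omega_p\cdot(\kappa(n_r')-\kappa(n_r))=0$. Since $\dot n_p=\omega_p\times n_p\ne0$, this says

$$\kappa(n_r')-\kappa(n_r)\in\mathbb R\,\dot n_p .$$

Both meshes also have the same frames at $p$ and $q$, and the same angle $g_{q\to r}-g_{p\to r}$. By the fact on transport in Appendix C,

$$\kappa(n_r')-\kappa(n_r)\in\mathbb R\,\big(\kappa(n_r)-\kappa(-n_q)\big).$$

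So $n_r'=n_r$ unless these two directions are parallel.

Write $\dot N_p=\alpha N_p+\beta N_q+\gamma N_r$, where $(\beta,\gamma)\ne0$. Working modulo $n_p$ in the basis $n_q,n_r$, the two directions are parallel exactly when

$$\beta|N_q|\,(1-n_p\cdot n_q)=\gamma|N_r|\,(1+n_p\cdot n_r). \tag{10}$$

If Eq. 10 holds, both its sides are non-zero. In that case, apply to $x$ and to its velocity a linear map close to the identity which, in Eq. 3, fixes $N_p,N_r$ and stretches $N_q$. The new velocity has the same properties, and $\beta,\gamma,n_p,n_q,n_r$ are unchanged. Since $|N_q|$ changes, Eq. 10 now fails.

Thus $n_r'=n_r$ on a dense subset of $U$, and by continuity on all of $U$.

*Conclusion.* As $g_{p\to r}$ is the same in both meshes, their frames at $r$ agree. The fact on edges gives $e'_{pr}\parallel e_{pr}$ and $e'_{qr}\parallel e_{qr}$, so $y_r=x_r$. Hence $r\in G$, a contradiction.

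Therefore $G=\mathcal V$, and $y^0$ is similar to $x^0$. ∎
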